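# POLYNOMIAL COST AND BOUNDED RELATIVE ERROR FOR MISCLASSIFICATION PROBABILITIES IN SEQUENTIAL MULTIPLE TESTING WITH INDEPENDENT RANDOM WALKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Monte Carlo estimation of the probability that the intersection rule or the gap rule, run with threshold $b$, misclassifies at least one of $K$ independent streams of i.i.d. observations. For each rule we construct an unbiased estimator that conditions on a wrong configuration of the test statistics at a random time. Its relative variance is $O((1+b+\log K)^2)$, with a constant that depends polynomially on a separation parameter of the hypotheses. No symmetry, homogeneity or moment condition is needed. Given the quantile functions of the log-likelihood ratio increments, a version of the estimator can be generated in expected time polynomial in $K$ and $b$. Under a uniform second moment condition on the increments and their overshoots, the relative error is bounded uniformly over all $K$ and all $b\ge\log K$.

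## 1 INTRODUCTION

For a single sequential probability ratio test, the algorithm of Siegmund (1976) estimates the error probabilities with bounded relative error, and one replication costs about as much as one run of the test. We ask how much of this survives when $K$ tests are run together and must stop at the same time. We consider the intersection rule of De and Baron (2012) and the gap rule of Song and Fellouris (2017), for which the number $m$ of signals is known.

Song and Fellouris (2016) proposed importance sampling estimators for the misclassification probabilities of these rules. They proved logarithmic efficiency for independent streams, assuming that each normalized log-likelihood ratio converges completely and that its limits under the two hypotheses have equal magnitude. Without this symmetry, their estimator can have exponentially large relative variance (Remark 2 below).

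The strongest subsequent results that we know of are those of Song and Fellouris (2025), who build on Collamore (2002) and treat light-tailed random walks with possibly dependent coordinates. They show that a mixture with one exponential tilt per wrong decision is logarithmically efficient. For our two rules, this mixture has $2^K-1$ or $\binom Km-1$ components. They also construct mixtures of polynomial size, which are efficient under additional sufficient conditions. In both papers, efficiency means that the relative variance is $e^{o(b)}$ as $b\to\infty$ with $K$ fixed.

For independent streams of i.i.d. observations, we remove the additional conditions and replace logarithmic efficiency by non-asymptotic bounds. For both rules we prove the following.

1. The relative variance of our estimator is $O((1+b+\log K)^2)$ for arbitrary pairs of distinct, mutually absolutely continuous hypotheses. The constant depends only on the separation parameter in (1).
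2. Under the second moment condition (3), the relative variance is also $O((1+b^{-1}\log K)^5)$. It thus stays bounded even if $K$ grows exponentially with $b$.
3. Given the quantile functions of the increments, the same bounds are attained, up to a factor of 9, at expected cost polynomial in $K$ and $b$.

For the intersection rule in standard parametric models and $b\ge\max\{1,\log K\}$, a prescribed relative accuracy costs only a constant number of runs of the test. Unlike Song and Fellouris (2025), we do not allow dependence between streams.

The estimator adapts the union sampler of Karp, Luby, and Madras (1989). Related samplers appear in Naiman and Priebe (2001), Adler, Blanchet, and Liu (2012), and Owen, Maximov, and Chertkov (2019), and mixing over time is used by Chan and Lai (2007). In our problem a visit to a wrong region need not be an error, since the test may already have stopped correctly. The main work is to compare the error probability with the expected number of such visits, uniformly in $K$. We do so without identifying the most likely wrong decision or the decay rate of the error probability.

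Section 2 sets up the problem and defines the estimator. Sections 3 and 4 analyze it for the intersection rule and the gap rule. Section 5 deals with implementation, and Section 6 discusses limitations. Three lemmas on random walks are proved in the Appendix.

## 2 PROBLEM FORMULATION

There are $K$ independent streams, indexed by $[K]:=\{1,\dots,K\}$. The observations in stream $k$ are i.i.d. with density either $f_0^k$ (noise) or $f_1^k$ (signal), and these two distributions are distinct and mutually absolutely continuous. Let $\lambda^k(n)$ be the log-likelihood ratio of $f_1^k$ against $f_0^k$ after $n$ observations, and put $\lambda(n):=(\lambda^1(n),\dots,\lambda^K(n))$. Let $\mathcal F_n$ be generated by all observations up to time $n$. We write $\mathsf P_C$ for the distribution of the data when $C$ is the set of signals. The true set $A$ is fixed, and $\mathsf P:=\mathsf P_A$.

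It is convenient to orient each statistic so that large values are misleading. Put
$$Y^k:=\lambda^k\ \text{ for } k\notin A,\qquad Y^k:=-\lambda^k\ \text{ for } k\in A,$$
and let $\xi^k_1,\xi^k_2,\dots$ be the increments of the random walk $Y^k$. Then $\mathsf E e^{\xi_1^k}=1$, and $\xi_1^k$ is not almost surely zero. Hence there always exists $\delta\in(0,1)$ such that
$$\mathsf P(\xi_1^k\ge\delta)\ge\delta\quad\text{for every }k\in[K].\tag{1}$$
Set $h:=\delta^3/8$. Since $1-\mathsf Ee^{\xi_1^k/2}=\frac12\mathsf E(e^{\xi_1^k/2}-1)^2\ge h$, we have
$$\mathsf Ee^{\xi_1^k/2}\le e^{-h},\qquad \mathsf P(Y^k(n)\ge x)\le e^{-x/2-hn}\quad(x\in\mathbb R).\tag{2}$$

For bounded relative error we will further assume that, for some $M\ge1$ and all $k\in[K]$,
$$\mathsf E(\xi_1^k)^2\le M,\qquad \mathsf E\big[(\xi_1^k-x)^2;\ \xi_1^k\ge x\big]\le M\,\mathsf P(\xi_1^k\ge x)\quad\text{for all }x\ge0.\tag{3}$$
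This condition holds for bounded increments, and for tests about a normal mean, a Poisson mean or a gamma scale parameter. In these families and in the Bernoulli family, a single pair $(\delta,M)$ serves all streams whose parameter pairs lie in a compact set off the diagonal.

Each of our two rules is described by disjoint regions $W_C\subset\mathbb R^K$, one for each admissible decision $C$, which depend on a threshold $b>0$. The rule stops at the first time $T$ at which $\lambda(n)$ lies in some $W_C$, and it decides $D=C$. For both rules $T$ is almost surely finite, because every $Y^k$ drifts to $-\infty$. The quantity of interest is
$$\alpha:=\mathsf P(D\ne A).$$
We assess an unbiased estimator $\bar\alpha$ by its *relative second moment* $\mathsf E\bar\alpha^2/\alpha^2$. Since $\alpha$ decays at least exponentially in $b$, a relative second moment of size $e^{o(b)}$ gives logarithmic efficiency. *Bounded relative error* is the stronger requirement that it be bounded.

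Define
$$E_n^C:=\{\lambda(n)\in W_C\},\qquad E_n:=\bigcup_{C\ne A}E_n^C,\qquad a_n:=\mathsf P(E_n),\qquad G:=\sum_{n\ge1}a_n.$$
These quantities do not involve the stopping time. We will see that $0<G<\infty$. The proposed estimator is generated in three steps.

1. Draw a time $\nu$ that equals $n$ with probability $a_n/G$.
2. Given $\nu=n$, draw $\lambda(1),\dots,\lambda(n)$ from $\mathsf P(\,\cdot\mid E_n)$.
3. Return $\bar\alpha:=G\,\mathbb I\{T=\nu\}$.

The event $\{D\ne A\}$ is the disjoint union of the events $E_n\cap\{T=n\}$. Therefore
$$\mathsf E\bar\alpha=\alpha,\qquad \mathsf E\bar\alpha^2/\alpha^2=G/\alpha,\tag{4}$$
and our task is to bound $G/\alpha$. The bounds use the numbers
$$n_0:=\Big\lceil\frac{b+\log (2K)}h\Big\rceil,\qquad \beta:=\frac{\delta^{2n_0}}2,\qquad N:=\Big\lceil\frac1h\log\frac{2K}{h\beta}\Big\rceil.$$
Since $\log(1/\delta)\le1/\delta$, there is an absolute constant $c_*$ such that
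$$8\le 1/h\le N\le c_*\,\delta^{-7}(1+b+\log K).\tag{5}$$

Below, $c,c_1,c_2$ denote positive constants that depend only on $(\delta,M)$ and may change between occurrences. We write $x^\pm:=\max\{\pm x,0\}$. We will use Chebyshev's association inequality: $\mathsf E[f(\xi)g(\xi)]\le\mathsf Ef(\xi)\,\mathsf Eg(\xi)$ for non-negative $f$ and $g$, with $f$ non-increasing and $g$ non-decreasing.

## 3 INTERSECTION RULE

The intersection rule waits until every statistic is at least $b$ in absolute value, and then decides according to the signs. Every $C\subset[K]$ is admissible, and
$$W_C:=\{x:\ x_k\ge b\text{ for }k\in C,\ \ x_k\le-b\text{ for }k\notin C\}.$$
The next lemma collects everything about the rule that the variance analysis needs.

**Lemma 1** The intersection rule has the following properties.

(a) For each admissible $C\ne A$ there is a set $J$ of at most two streams such that, for all $n$, the walk $Z_C:=\sum_{k\in J}Y^k$ satisfies
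$$Z_C(n)\ge b\ \text{ on }E_n^C,\qquad Z_C(n)\le-b\ \text{ on }E_n^A,$$
and the indicator of $E_n^C$ is non-decreasing in $Y^k(n)$ for each $k\in J$.

(b) We have $a_n\le Ke^{-hn}$ for all $n$, and $\alpha\ge\beta$.

(c) If (3) holds, then for $1\le t<n$,
$$\mathsf P(E_t\cap E_n)\le c_1e^{-c_2(n-t)}a_n+c_1e^{-c_2\min\{n-t,\,b\}}a_t.$$

*Proof.* For (a), take $J=\{k_C\}$, where $k_C:=\min(C\triangle A)$.

On $E_n$ some $Y^k(n)$ is non-negative, so (2) gives the first claim in (b). For the second, consider the event that $\xi_i^1\ge\delta$ for all $i\le n_0$ and $Y^k(n_0)\le-b$ for all $k\neq1$. By (1) and (2), its probability is at least
$$\delta^{n_0}\big(1-Ke^{b/2-hn_0}\big)\ge\beta.$$
On this event $Y^1(n_0)\ge n_0\delta\ge b$, so the rule stops by time $n_0$. As $Y^1$ is positive throughout, the decision is wrong.

For (c) we apply Lemma 5 of the Appendix with $B=E_t$ and with the sets $C\ne A$ as indices. We use the stream $k_C$, the level $z_C:=b$, and the event $F_C$ that all streams other than $k_C$ satisfy the constraints of $W_C$ at time $n$. In the notation of that lemma, $\Gamma_C=E_n^C$, and these events are disjoint. On $\Gamma_C'=F_C\cap\{0<Y^{k_C}(n)<b\}$ we have $C=\{k:\lambda^k(n)>0\}$, so the $\Gamma'_C$ are disjoint too. Lemma 5 now gives (c). □

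**Remark 1** Put $w_n:=\exp\{h(n-N)^+/2\}$. Property (b) implies $0<\beta\le\alpha\le G<\infty$ and
$$\sum_{n>N}a_n\le\sum_{n>N}w_na_n\le\frac{2K}{h}e^{-hN}\le\beta\le\alpha.\tag{6}$$
It therefore suffices to compare $\alpha$ with $G_N:=\sum_{n\le N}a_n$.

**Theorem 1** Consider the intersection rule in the setting of Section 2, with any $K\ge1$, $A\subset[K]$ and $b>0$. The estimator $\bar\alpha$ is unbiased, and
$$\frac{\mathsf E\bar\alpha^2}{\alpha^2}\le N^2\le c_*^2\,\delta^{-14}(1+b+\log K)^2.\tag{7}$$
If (3) holds, then there is a constant $c$, depending only on $(\delta,M)$, such that
$$\frac{\mathsf E\bar\alpha^2}{\alpha^2}\le c\Big(1+\frac{\log K}{b}\Big)^5.\tag{8}$$
In particular, under (3) the relative error is bounded uniformly over $K$, $A$ and $b\ge\log K$.

*Proof.* By (4), we have to bound $G/\alpha$. Fix $n$ and $C\ne A$ with $\mathsf P(E_n^C)>0$. Suppose that $E_n^C$ occurs and that $Z_C(t)>-b$ for all $t\le n$. Then $T\le n$, and by property (a) the decision is not $A$. Thus
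$$\mathsf P(D\ne A\mid E_n^C)\ge\mathsf P\Big(\min_{t\le n}Z_C(t)>-b\ \Big|\ E_n^C\Big).\tag{9}$$
The event $E_n^C$ is invariant under permutations of the first $n$ increment vectors. Given $E_n^C$, the increments $\zeta_1,\dots,\zeta_n$ of $Z_C$ are therefore exchangeable, and their sum is positive.

By Lemma 3(i), the right-hand side of (9) is at least $1/n$. Multiplying by $\mathsf P(E_n^C)$ and summing over $C$ gives $\alpha\ge a_n/n$. Together with (6), this yields
$$G\le\Big(\frac{N(N+1)}2+1\Big)\alpha\le N^2\alpha,$$
which proves (7).

Now assume (3), and put $\sigma:=\sum_{i\le n}\zeta_i^-$. For $k\in J$ and $i\le n$, the indicator of $E_n^C$ is non-decreasing in $\xi_i^k$. The association inequality, applied conditionally on all other increments, gives
$$\mathsf E[(\xi_i^k)^-\mid E_n^C]\le\mathsf E(\xi_i^k)^-\le\sqrt M.$$
Hence $\mathsf E[\sigma\mid E_n^C]\le2n\sqrt M$. For $n\le N$, inequality (9), Lemma 3(ii) and Jensen's inequality show that
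$$\mathsf P(D\ne A\mid E_n^C)\ge\mathsf E\big[(1+\sigma/b)^{-2}\mid E_n^C\big]\ge\kappa:=\big(1+2N\sqrt M/b\big)^{-2}.$$

Let $V:=\sum_{n\le N}\mathbb I\{E_n\}$, so that $\mathsf EV=G_N$. Summing over $C$ and $n$ and using the Cauchy–Schwarz inequality, we obtain
$$\kappa G_N\le\mathsf E[V;\,D\ne A]\le(\alpha\,\mathsf EV^2)^{1/2}.$$
On the other hand, property (c) gives
$$\mathsf EV^2=G_N+2\sum_{t<n\le N}\mathsf P(E_t\cap E_n)\le c\,(1+Ne^{-c_2b})\,G_N\le c\,(1+N/b)\,G_N.$$
The last two displays imply $G_N\le c(1+N/b)^5\alpha$. For $b\ge1$, inequality (8) now follows from (5) and (6). For $b<1$ it follows from (7). □

**Remark 2** Symmetry cannot simply be dropped from Theorem 1 of Song and Fellouris (2016). Fix $K\ge2$ and $A=\emptyset$, and test Bernoulli$(1/100)$ against Bernoulli$(1/2)$ in each stream. Their proposal is $\mathsf Q=K^{-1}\sum_j\mathsf P_{\{j\}}$. Let
$$F:=\{D\ne\emptyset,\ \max_k\lambda^k(T)\le2b\}.$$
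By independence, Lemma 4 with $\varepsilon=h$, and (8),
$$\alpha-\mathsf P(F)\le\sum_n\sum_{C\neq\emptyset}\sum_{k\in C}\mathsf P(E_n^C,\ \lambda^k(n)\ge2b)\le2Ke^{-\gamma hb}G=o(\alpha).$$

The increments are at least $-d$, where $d:=\log1.98$. Under $\mathsf P_{\{j\}}$, the probability that some stream other than $j$ ever reaches $b$ is at most $Ke^{-b}$, by the martingale maximal inequality. If none does, then $T\ge b/d$, and $F$ forces $\lambda^j(n)\le2dn$ for some $n\ge b/d$. This has exponentially small probability by Hoeffding's inequality, because the drift of $\lambda^j$ is $(\log50-d)/2>2d$. By the Cauchy–Schwarz inequality, the relative second moment of their estimator is at least $\mathsf P(F)^2/(\alpha^2\mathsf Q(F))$, which grows exponentially in $b$.

## 4 GAP RULE

Suppose now that $|A|=m$ is known, where $1\le m\le K-1$. The gap rule waits until $m$ statistics exceed all the others by at least $b$, and declares these streams to be the signals. The admissible decisions are the sets of size $m$, and
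$$W_C:=\Big\{x:\ \min_{i\in C}x_i-\max_{l\notin C}x_l\ge b\Big\}.$$
These regions are not products, and the location of the gap is random. We handle this by using random levels in Lemma 5.

**Lemma 2** The gap rule has properties (a)–(c) of Lemma 1.

*Proof.* For an admissible $C\ne A$, put $j_C:=\min(C\setminus A)$ and $k_C:=\min(A\setminus C)$. Property (a) holds with $J=\{j_C,k_C\}$, for which $Z_C=\lambda^{j_C}-\lambda^{k_C}$.

By (a), some $Y^k(n)$ is non-negative on $E_n$, so $a_n\le Ke^{-hn}$. Next, fix $j\notin A$ and $k\in A$. With probability at least $\delta^{2n_0}/2=\beta$, the first $n_0$ increments of both $Y^j$ and $Y^k$ are at least $\delta$, and $Y^l(n_0)\le-b$ for all other $l$. On this event, $m$ statistics are at least $b$ at time $n_0$ and the rest are at most $-b$, so $T\le n_0$. Since $\lambda^j>\lambda^k$ throughout, $D\ne A$. This proves (b).

For (c) we apply Lemma 5 twice, with $B=E_t$ and with the admissible sets $C\ne A$ as indices. First we use the stream $j_C$, together with
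$$z_C:=\Big(b+\max_{l\notin C}\lambda^l(n)\Big)^+,\qquad F_C:=\{\lambda^i(n)\ge z_C\text{ for all }i\in C\setminus\{j_C\}\}.$$
Neither depends on stream $j_C$, and
$$\Gamma_C=E_n^C\cap\Big\{\min_{i\in C}\lambda^i(n)\ge0\Big\}.$$
On $\Gamma_C'$, every statistic in $C$ is strictly larger than $z_C-b$, and hence than every statistic outside $C$. So the $\Gamma_C'$ are disjoint, as are the $\Gamma_C$.

Second, we use the stream $k_C$, together with
$$z_C:=\Big(b-\min_{i\in C}\lambda^i(n)\Big)^+,\qquad F_C:=\{-\lambda^l(n)\ge z_C\text{ for all }l\notin C\cup\{k_C\}\}.$$
Now $\Gamma_C=E_n^C\cap\{\max_{l\notin C}\lambda^l(n)\le0\}$. On $\Gamma'_C$, every statistic outside $C$ is strictly smaller than $b-z_C\le\min_{i\in C}\lambda^i(n)$. Both families are again disjoint.

On $E_n^C$, either $\min_{i\in C}\lambda^i(n)\ge0$ or $\max_{l\notin C}\lambda^l(n)\le0$. Hence the two unions $\bigcup_C\Gamma_C$ are subsets of $E_n$ that together cover it. Adding the two bounds from Lemma 5 proves (c). □

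**Theorem 2** Consider the gap rule in the setting of Section 2, with any $K\ge2$, $1\le m\le K-1$, $|A|=m$ and $b>0$. The estimator $\bar\alpha$ is unbiased and satisfies (7). If (3) holds, it also satisfies (8), with a constant that depends only on $(\delta,M)$ and not on $m$.

*Proof.* Remark 1 and the proof of Theorem 1 use the form of the regions only through properties (a)–(c). These hold by Lemma 2. □

**Remark 3** Song and Fellouris (2016) allow dependence over time. Under their stability and symmetry conditions, $\bar\alpha$ remains logarithmically efficient for both rules. Indeed, (4) still holds, and $E_n$ is covered by at most $K^2$ events $\{Z(n)\ge b\}$, where $Z$ is one of the processes in property (a). Each such $Z$ is the log-likelihood ratio of some $\mathsf P_{C'}$ against $\mathsf P$, and $Z(n)/n$ converges completely under $\mathsf P_{C'}$ to some $I'>0$. A change of measure gives
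$$\mathsf P(Z(n)\ge b)\le e^{-b}\Big[\mathsf P_{C'}(Z(n)\le nI'/2)+\min\{1,e^{b-nI'/2}\}\Big].$$
Summing over $n$ gives $G=O(be^{-b})$ for fixed $K$. The proofs of their Theorems 1 and 2 show that $\log\alpha\sim-b$, so $G/\alpha=e^{o(b)}$.

## 5 IMPLEMENTATION

The estimator $\bar\alpha$ involves an infinite sum, and each $E_n$ may consist of exponentially many regions. We now show that neither is an obstacle, and that the distribution of $Y^k(n)$ need not be known.

We assume that a value of $\delta$ satisfying (1) is given. We charge unit cost for real arithmetic, comparisons, elementary functions, uniform random variables, and evaluations of the quantile function of each $\xi_1^k$.

**Theorem 3** In the setting of Section 2, the following hold with absolute implied constants.

(i) For either rule, there is an unbiased estimator $\widehat\alpha$ of $\alpha$ with $0\le\widehat\alpha\le9G$ that can be generated at expected cost $O(K^4N^6)$.

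(ii) Consider the intersection rule. Suppose that $\mathsf P(Y^k(n)\ge b)$ and $\mathsf P(Y^k(n)\le-b)$ can be evaluated at unit cost, and that $Y^k(1),\dots,Y^k(n)$ can be drawn given either event at cost $O(n)$. Then such an estimator can be generated at expected cost $O(KN)$.

In both cases $\mathsf E\widehat\alpha^2\le9G\alpha$, so the bounds of Theorems 1 and 2 apply to $\widehat\alpha$ with an extra factor of 9.

The proof combines several known devices. Random truncation is used as in Rhee and Glynn (2015). Geometric grids of probabilities are used for sums of independent variables by Štefankovič, Vempala, and Vigoda (2012) and Li and Shi (2014). We make such a grid unbiased by stratified resampling (cf. Kitagawa 1996), and combine the streams in product form (cf. Kuntz, Crucinio, and Johansen 2022).

*Proof.* **Step 1: the estimator.** Draw a horizon $H\ge N$ with $\mathsf P(H\ge n)=1/w_n$. Since $H-N$ is geometric and $N\ge1/h$, we have $\mathsf EH^p=O(N^p)$ for $1\le p\le6$.

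Given $H$, suppose that for $n\le H$ we have random probability measures $\mu_n^k$ on paths of length $n$. We require that they be independent across $k$, and that the expectation of $\mu_n^k$ be the law of $(Y^k(1),\dots,Y^k(n))$. Put
$$\mu_n:=\bigotimes_k\mu_n^k,\qquad\widehat a_n:=\mu_n(E_n),\qquad\widehat G:=\sum_{n\le H}w_n\widehat a_n.$$
If $\widehat G=0$, return 0. Otherwise draw $\nu$ with probabilities $w_n\widehat a_n/\widehat G$, draw the $K$ paths from $\mu_\nu(\,\cdot\mid E_\nu)$, and return $\widehat\alpha:=\widehat G\,\mathbb I\{T=\nu\}$. By independence across streams,
$$\mathsf E[\widehat\alpha\mid H]=\sum_{n\le H}w_n\mathsf P(E_n,\,T=n).$$
Hence $\mathsf E\widehat\alpha=\alpha$.

**Step 2: proof of (ii).** Take $\mu_n^k$ to be the true law. Then $\widehat G\le G+\beta\le2G$ by (6). Let $p_k$ and $q_k$ be the probabilities of $\{Y^k(n)\ge b\}$ and $\{Y^k(n)\le-b\}$. Splitting $E_n$ according to the first misclassified stream gives
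$$\widehat a_n=\sum_{k=1}^Kp_k\prod_{l<k}q_l\prod_{l>k}(p_l+q_l).\tag{10}$$
Running products give all terms in $O(K)$ operations. To sample given $E_n$, select a term with probability proportional to its value. The streams are then independent, and each is conditioned only on its own endpoint. The total cost is $O(KH)$.

**Step 3: compression.** For (i), set
$$\varepsilon:=\frac1{2KH},\qquad\eta:=\frac{\beta}{4KH^2w_H}.$$
Partition $(0,1)$ at $1/2$, at the points $\eta(1+\varepsilon)^i<1/2$ with $i\ge0$, and at their reflections about $1/2$. A cell at distance $x$ from $\{0,1\}$ has length at most $\max\{\eta,\varepsilon x\}$. Since $\log(K/\beta)\le hN$, we have $\log(1/\eta)=O(H)$. The number of cells is therefore $L=O(KH^2)$.

To *compress* a distribution $\pi$ on $\mathbb R$, draw one uniform point from each cell, map it through the quantile function of $\pi$, and give the resulting atom a mass equal to the length of the cell. The random measure $\pi'$ so obtained has expectation $\pi$.

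For any half-line $S$, open or closed, the preimage of $S$ under the quantile function is an interval of length $\pi(S)$ adjacent to 0 or 1. Adding the lengths of the cells that meet this interval, we see that every realization satisfies
$$\pi'(S)\le(1+\varepsilon)\pi(S)+\eta.\tag{11}$$
A finitely supported distribution on paths is compressed in the same way, after ordering its atoms by their endpoints. This is again unbiased, and (11) holds for the endpoint.

We define $\mu_n^k$ recursively, starting from the empty path. Extend a path with law $\mu_{n-1}^k$ by an independent increment whose law is a fresh compression of the law of $\xi_1^k$. This gives a distribution with at most $L^2$ atoms, which we compress to obtain $\mu_n^k$. All compressions use independent randomness, so the requirements of Step 1 hold.

**Step 4: the bound on $\widehat G$.** Translates of half-lines are half-lines, so (11) is preserved when both measures are convolved with the same distribution. By induction over the $2n$ compressions,
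$$\mu_n^k(Y^k(n)\in S)\le(1+\varepsilon)^{2n}\big[\mathsf P(Y^k(n)\in S)+2n\eta\big].$$

For either rule, fixing all coordinates but one leaves a section of $W_C$ that is empty or a half-line. The corresponding section of $\bigcup_{C\ne A}W_C$ is therefore the whole line or a union of at most two disjoint half-lines. Replacing the factors of $\mu_n$ by the true laws one at a time, we get, for $n\le H$,
$$\widehat a_n\le(1+\varepsilon)^{2nK}(a_n+4nK\eta)\le e\,(a_n+4HK\eta).$$
By (6) and the choice of $\eta$, it follows that $\widehat G\le e(G+2\beta)\le9G$.

**Step 5: the cost.** Constructing all the $\mu_n^k$ costs $O(KHL^2\log L)$. For the intersection rule we then use (10), with $p_k$ and $q_k$ computed under $\mu_n^k$.

For the gap rule, split $E_n$ according to the value $v$ of the $(m+1)$-th largest statistic. Under $\mu_n$ there are at most $KL$ possible values. The part of $E_n$ that corresponds to $v$ is described by four requirements:

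- every $\lambda^k(n)$ belongs to one of the classes $(-\infty,v)$, $\{v\}$ and $[v+b,\infty)$;
- exactly $m$ statistics are in the third class;
- at least one statistic is in the second class;
- at least one stream outside $A$ is in the third class.

The probabilities of the classes are found in $O(KL)$ operations. A forward recursion over the streams then gives the probability of this part in $O(Km)$ operations. Its state is the number of statistics in the third class, together with two flags for the last two requirements.

To sample, choose $v$ in proportion to these probabilities, draw the classes by running the recursion backwards, and draw each stream's atom given its class. Over all $n\le H$ the cost is $O(HK^2L^2)$. The total, including the check that $T=\nu$, is $O(K^4H^6)$. □

By Chebyshev's inequality, the average of $\lceil36N^2/\rho^2\rceil$ independent copies of $\widehat\alpha$ lies within $\rho\alpha$ of $\alpha$ with probability at least $3/4$. Thus both misclassification probabilities can be approximated in expected time polynomial in $K$, $b$, $1/\delta$ and $1/\rho$.

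Part (ii) covers normal means, Bernoulli and Poisson parameters, and gamma scales, if the standard distribution and quantile functions are charged unit cost. In these models $Y^k(n)$ is an affine function of the sum of the observations. Given this sum, the observations come from a Gaussian bridge, a uniform arrangement, a multinomial vector or a Dirichlet vector, respectively.

For $b\ge\max\{1,\log K\}$ and fixed $(\delta,M)$, relative accuracy $\rho$ then costs $O(Kb/\rho^2)$, by (8). For comparison, Wald's identity gives $b\le\mathsf E\sum_{i\le T}|\xi_i^1|\le\sqrt M\,\mathsf ET$. So a single run of the intersection rule already uses at least $Kb/\sqrt M$ observations on average.

## 6 DISCUSSION

Under (3), bounds (7) and (8) together show that the relative variance is $O((1+\log K)^2)$ uniformly over all thresholds, and that it is bounded when $b$ is at least a fixed positive multiple of $\log K$. We have not determined its exact order for smaller thresholds. The powers of $1/\delta$ have not been optimized. Theorem 3(i) is a complexity guarantee of high degree, and we report no numerical experiments.

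The proof of the inequality $\alpha\ge a_n/n$ uses only exchangeability over time, so it remains valid for dependent streams. Independence across streams is used in the lower bound $\alpha\ge\beta$, in the proof of (8), and in the implementation. It would be interesting to find dependence structures under which these steps can still be carried out.

## A APPENDIX

Part (i) of the first lemma is the classical cycle lemma (see Spitzer 1956). Part (ii) combines two applications of a ballot inequality of the kind studied by Takács (1967).

**Lemma 3** Let $x_1,\dots,x_n$ be real numbers with non-negative sum, and put $\sigma:=\sum_ix_i^-$. Let $S_1,\dots,S_n$ be their partial sums in a uniformly random order. Then

(i) $\mathsf P(\min_tS_t\ge0)\ge1/n$;

(ii) $\mathsf P(\min_tS_t>-b)\ge(1+\sigma/b)^{-2}$ for every $b>0$.

*Proof.* For any ordering, the cyclic shift that starts just after a minimum of $S_0=0,S_1,\dots,S_{n-1}$ has non-negative partial sums. This proves (i).

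For (ii), decreasing the positive $x_i$ can only decrease the partial sums, so we may assume that $\sum_ix_i^+=\sigma$. Generate the order by sorting independent uniform variables $U_1,\dots,U_n$ on $(0,1)$. As $v$ decreases from 1 to 0, the process $v^{-1}\sum_ix_i^-\mathbb I\{U_i\le v\}$ is a non-negative martingale that starts at $\sigma$. By the maximal inequality, with probability at least $b/(\sigma+b)$,
$$\sum_ix_i^-\mathbb I\{U_i\le v\}<v(\sigma+b)\quad\text{for all }v\in(0,1).$$
The same argument for $1-U_i$ shows that, with probability at least $b/(\sigma+b)$,
$$\sum_ix_i^+\mathbb I\{U_i>v\}<(1-v)(\sigma+b)\quad\text{for all }v\in(0,1).$$
The two events involve disjoint sets of the $U_i$, so they are independent. On their intersection, $\sum_ix_i\mathbb I\{U_i\le v\}>\sigma-(\sigma+b)=-b$ for all $v\in(0,1)$. □

In the next lemma, $Y$ is any one of the walks $Y^k$, with increments $\xi_i$, and $I:=-\mathsf E\xi_1$. By (2), (3) and Jensen's inequality, $2h\le I\le\sqrt M$. The proof uses a covariance argument in the spirit of Stein's method (cf. Chatterjee 2007).

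**Lemma 4** Assume (3). There is $\gamma>0$, depending only on $(\delta,M)$, such that for all $\varepsilon\in(0,1]$, $n\ge1$, $x\ge-(I-\varepsilon)n$ and $u\ge0$,
$$\mathsf P(Y(n)\ge x+u)\le2e^{-\gamma\varepsilon u}\,\mathsf P(Y(n)\ge x).$$

*Proof.* Put $c_0:=2M/\delta$. We first show that, for every real $a$,
$$\mathsf E[(\xi_1+I)(\xi_1-a)^+]\le c_0\,\mathsf E[1+\xi_1^+;\ \xi_1\ge a].\tag{12}$$
The left-hand side is the covariance of $\xi_1$ with a 1-Lipschitz function of $\xi_1$, so it is at most $M$. For $a\le0$ this proves (12), because $\mathsf P(\xi_1\ge a)\ge\delta$. For $a>0$, condition (3) shows that the left-hand side is
$$\mathsf E[(\xi_1-a)^2;\,\xi_1\ge a]+(a+I)\,\mathsf E(\xi_1-a)^+\le(2M+a\sqrt M)\,\mathsf P(\xi_1\ge a),$$
which again gives (12).

Let $B:=\{Y(n)\ge x\}$; we may assume that $\mathsf P(B)>0$. Put
$$R:=(Y(n)-x)^+,\qquad r:=\mathsf E[R\mid B],\qquad y:=x+nI\ge\varepsilon n.$$
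Apply (12) to each $\xi_i$, conditionally on the other increments, with $a=x-\sum_{j\le n,\,j\ne i}\xi_j$. Summing over $i\le n$ gives
$$\mathsf E[(Y(n)+nI)R]\le c_0\,\mathsf E\Big[n+Y(n)+\sum_{i\le n}\xi_i^-;\ B\Big].$$
On $B$ we have $Y(n)\le Y(n)+nI=y+R$. Moreover, $\mathsf E[\xi_i^-\mid B]\le\sqrt M$ by the association inequality. Dividing by $\mathsf P(B)$ and using $\mathsf E[R^2\mid B]\ge r^2$, we find
$$r(y+r)\le c_0\big[(1+\sqrt M)n+y+r\big]\le r_\varepsilon\,(y+r),\qquad r_\varepsilon:=\frac{c_0(2+\sqrt M)}\varepsilon.$$
Thus $r\le r_\varepsilon$, and Markov's inequality gives
$$\mathsf P(Y(n)\ge x+2r_\varepsilon)\le\tfrac12\,\mathsf P(Y(n)\ge x).$$
The same bound holds at every higher level. Iterating it proves the lemma with $\gamma:=(\log2)/(2c_0(2+\sqrt M))$. □

The last lemma is the source of the uniformity in $K$. It avoids a union bound over streams by moving one statistic just below its threshold. The resulting events are disjoint, so their probabilities can be summed without loss.

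**Lemma 5** Assume (3). Let $1\le t<n$, $s:=n-t$ and $B\in\mathcal F_t$. For each $i$ in a finite index set, let $k_i\in[K]$, and let an event $F_i$ and a random variable $z_i\ge0$ be determined by the streams other than $k_i$. Put
$$\Gamma_i:=F_i\cap\{Y^{k_i}(n)\ge z_i\},\qquad\Gamma_i':=F_i\cap\{z_i-b<Y^{k_i}(n)<z_i\}.$$
Suppose that the $\Gamma_i$ are pairwise disjoint, with union $\Gamma$, and that the $\Gamma_i'$ are pairwise disjoint. Then
$$\mathsf P(B\cap\Gamma)\le c_1e^{-c_2s}\,\mathsf P(\Gamma)+c_1e^{-c_2\min\{s,b\}}\,\mathsf P(B),$$
where $c_1$ and $c_2$ depend only on $(\delta,M)$.

*Proof.* With $\gamma$ as in Lemma 4, set
$$\varepsilon:=\min\Big\{\frac h2,\ \frac{\gamma h\delta^4}{32}\Big\},\qquad u:=\varepsilon\min\{s,b\},\qquad\theta:=2e^{-\gamma\varepsilon u}.$$
If $s<4M/\varepsilon^2$ or $\theta>1/2$, then $\min\{s,b\}$ is bounded by a constant. In that case the claim follows from $\mathsf P(B\cap\Gamma)\le\mathsf P(B)$ by enlarging $c_1$. We therefore assume that $s\ge4M/\varepsilon^2$ and $\theta\le1/2$.

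Fix $i$, write $Y:=Y^{k_i}$, and let $-I$ be its drift. We split $\Gamma_i$ according to the event
$$\Delta_i:=\{Y(t)\ge z_i+(I-2\varepsilon)s\}.$$

*The part inside $\Delta_i$.* Put $\tau:=4\varepsilon/\delta^2<1$, and change the law of each increment by the density
$$g(\xi):=1+\tau\big(\mathbb I\{\xi\ge\delta\}-\mathsf P(\xi_1\ge\delta)\big).$$
Then $0<g\le2$ and $\mathsf Eg(\xi_1)^2\le1+\tau^2$. Under the new law, the increments have second moment at most $2M$ and mean
$$-I+\tau\,\mathsf E[\xi_1+I;\ \xi_1\ge\delta]\ge-I+4\varepsilon.$$
By Chebyshev's inequality, the event $\{Y(s)\ge-(I-3\varepsilon)s\}$ has probability at least $1/2$ under the new law. The Cauchy–Schwarz inequality and the bound $\tau^2\le\gamma h\varepsilon/2$ then give
$$\mathsf P\big(Y(s)\ge-(I-3\varepsilon)s\big)\ge\tfrac14(1+\tau^2)^{-s}\ge\tfrac14e^{-\gamma h\varepsilon s/2}.\tag{13}$$

Let $z\ge0$ be deterministic. As $3\varepsilon\le I$, the level $z+(I-3\varepsilon)s$ is non-negative, so Lemma 4 applies to it with $h$ in place of $\varepsilon$. Using also (13) and the independence of increments, we obtain
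$$\begin{aligned}\mathsf P\big(Y(t)\ge z+(I-2\varepsilon)s\big)&\le2e^{-\gamma h\varepsilon s}\,\mathsf P\big(Y(t)\ge z+(I-3\varepsilon)s\big)\\&\le8e^{-\gamma h\varepsilon s/2}\,\mathsf P(Y(n)\ge z).\end{aligned}$$
Conditioning on the other streams, we conclude that
$$\mathsf P(\Gamma_i\cap\Delta_i)\le\mathsf P(F_i\cap\Delta_i)\le8e^{-\gamma h\varepsilon s/2}\,\mathsf P(\Gamma_i).\tag{14}$$

*The part outside $\Delta_i$.* Condition on the other streams and on stream $k_i$ up to time $t$. This determines $B$, $F_i$, $\Delta_i$ and $x:=z_i-Y(t)$, while $Y(n)-Y(t)$ is still distributed as $Y(s)$. On $\Delta_i^c$ we have $x-u\ge-(I-\varepsilon)s$. For any such fixed $x$, Lemma 4 gives $\mathsf P(Y(s)\ge x)\le\theta\,\mathsf P(Y(s)\ge x-u)$. Since $\theta\le1/2$, it follows that
$$\mathsf P(Y(s)\ge x)\le2\theta\,\mathsf P(x-u\le Y(s)<x).$$
As $u<b$, this implies
$$\mathsf P(B\cap\Gamma_i\cap\Delta_i^c)\le2\theta\,\mathsf P(B\cap\Gamma_i').\tag{15}$$

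Finally, sum (14) and (15) over $i$. The two disjointness assumptions yield
$$\mathsf P(B\cap\Gamma)\le8e^{-\gamma h\varepsilon s/2}\,\mathsf P(\Gamma)+4e^{-\gamma\varepsilon^2\min\{s,b\}}\,\mathsf P(B),$$
which is the required bound. □
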